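# Goodness-of-fit testing in quantum homodyne tomography: a pure state that no finite set of phases can certify

Claude

*Autonomous unpublished manuscript*

**Abstract:** A goodness-of-fit test has a known target, so the phases of a homodyne experiment can be tailored to it. We show that finitely many phases may still be insufficient, even for a pure target. We give an explicit pure state, of infinite mean energy, such that for every finite set of phases a continuum of other pure states produce exactly the same data. Such targets are dense among pure states. This exchanges the quantifiers in a recent theorem of Fang and Hou, where the states depend on the phases. The construction also gives, for every finite set of phases, a pure state with exactly the data of a phase-invariant classical state of arbitrarily small purity, again at infinite energy. In the opposite direction, $2r+1$ explicit phases certify every target of rank at most $r$ with finitely many photons, against all alternatives, and no $2r$ phases do. In particular, three phases certify a Baire-generic pure state.

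**AMS subject classifications:** Primary 62G10, 81P18; secondary 42A38, 81V80.
**Keywords and phrases:** Fractional Fourier transform, Goodness-of-fit test, Pauli problem, Quantum homodyne tomography, State certification.

Meziani [13] asked how to decide from noisy homodyne data whether a light source emits a prescribed state. The test proposed there uses a phase drawn from the whole interval $[0,\pi]$, as one does to estimate an unknown state. Testing should need less. The target is known before the experiment is designed, it is usually pure, and positivity leaves few states compatible with the data of a pure state. For the pure states listed in [13], three phases are in fact enough. This paper asks whether every pure target admits some finite set of phases that certifies it, and shows that the answer is no. Section 1 gives the physical background. Section 2 states the problem and discusses earlier work. The results are in Section 3 and their proofs in Section 4. Three lemmas are proved in the Appendix.

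## 1. Physical background

### *1.1. States and quadratures*

A state is a positive operator $\rho$ of trace one on $\mathbb L_2(\mathbb R)$. It is pure if it is the projector $\mathbf P_\psi$ on a unit vector $\psi$. Homodyne detection at phase $\theta\in[0,\pi)$ measures the quadrature $\mathbf X_\theta=\mathbf Q\cos\theta+\mathbf P\sin\theta$, where $\mathbf Q$ and $\mathbf P$ are position and momentum. We write $p_\rho(\cdot|\theta)$ for the density of the ideal outcome.

We denote by $\|\cdot\|$ the $\mathbb L_2$ norm, by $\|\cdot\|_1$ the trace norm and by $\mathcal S$ the Schwartz space.

### *1.2. Fock basis and fractional Fourier transform*

Let $(e_m)_{m\ge0}$ be the Fock basis of Hermite functions, and let $\mathbf N$ be the number operator, $\mathbf Ne_m=me_m$. A state has *fewer than $d$ photons* if it is supported on the span of $e_0,\dots,e_{d-1}$.

Put $F_\theta=e^{-i\theta\mathbf N}$ and $f_\theta=F_\theta f$. Then $p_{\mathbf P_\psi}(\cdot|\theta)=|\psi_\theta|^2$. For $\sin\theta\neq0$, Mehler's formula gives

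$$f_\theta(y)=c_\theta\, e^{\frac i2y^2\cot\theta}\int e^{i\left(\frac12x^2\cot\theta-\frac{xy}{\sin\theta}\right)}f(x)\,dx,\qquad |c_\theta|^2=\frac1{2\pi|\sin\theta|}. \tag{1}$$

The norm $\|(\mathbf N+1)f\|$ is invariant under $F_\theta$ and controls the $H^1$ norms of $f$, $f'$ and $xf$. Hence

$$(1+|y|)\,|f_\theta(y)|+|f_\theta'(y)|\le C\,\|(\mathbf N+1)f\|. \tag{2}$$

### *1.3. Examples of quantum states*

The phases $0,\pi/3,2\pi/3$ determine the mean of every quadratic polynomial in $\mathbf Q,\mathbf P$. Through $\sum_j\mathbf X_{j\pi/3}^4$ they also determine the mean of $\mathbf N^2$. These three phases therefore single out the following states among all states.

- *Vacuum, coherent and squeezed states*, which are unique ground states of quadratic Hamiltonians.
- *The single photon state*, which is the unique ground state of $(\mathbf N-1)^2$.
- *The Schrödinger cat state* with real amplitude $\alpha\ne0$. The mean of $(\mathbf a^2-\alpha^2)^*(\mathbf a^2-\alpha^2)$, where $\mathbf a$ is the annihilation operator, confines the state to the span of two coherent vectors. The density at $\pi/3$ then determines it.

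Mixed states behave differently. No finite set of phases singles out a thermal state, because a small multiple of the finite matrix (5) below can be added to it. This argument is not available at a pure state.

Our main example is the following. With $\langle x\rangle=(x^2+400)^{1/2}$, let

$$\omega(x)=\frac1{\sqrt{\langle x\rangle\log\langle x\rangle}\;\log\log\langle x\rangle},\qquad \Psi(x)=\omega(x)\,e^{ix^4/4}. \tag{3}$$

The function $\Psi$ is real analytic and square integrable. Its mean energy is infinite.

## 2. Problem formulation

### *2.1. Statistical model*

A *design* is a finite set $\Theta=\{\theta_1,\dots,\theta_k\}\subset[0,\pi)$. We observe $n$ independent pairs $(Y_i,\Phi_i)$, where $\Phi_i$ is uniform on $\Theta$ and

$$Y_i=\sqrt\eta\,X_i+\sqrt{(1-\eta)/2}\;\xi_i .$$

Here $X_i$ has conditional density $p_\rho(\cdot|\Phi_i)$, the $\xi_i$ are independent standard Gaussian variables, and the efficiency $\eta\in(0,1]$ is known. The design may depend on the target and on $\eta$, but it does not vary with $n$.

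We write $\rho\sim_\Theta\tau$ if $p_\rho(\cdot|\theta)=p_\tau(\cdot|\theta)$ for all $\theta\in\Theta$. In that case the observations have the same law under $\rho$ and $\tau$. This remains true if the phases are picked from $\Theta$ adaptively.

### *2.2. Statistical tests*

Given a target $\tau$, we test

$$H_0:\ \rho=\tau\qquad\text{against}\qquad H_1(\delta):\ \|\rho-\tau\|_1\ge\delta .$$

Unless stated otherwise, the alternative contains all states at this distance.

**Definition 1.** *The design $\Theta$ certifies $\tau$ if, for every $\delta>0$, there are tests $\Omega_n$ such that*

$$\lim_{n\to\infty}\Big\{P_\tau[\Omega_n=1]+\sup_{\rho\in H_1(\delta)}P_\rho[\Omega_n=0]\Big\}=0 .$$

### *2.3. Outline of results*

With a uniform phase on $[0,\pi]$, estimation from noisy data is studied in [3] and testing in [13]. A set of phases determines all states exactly when it is dense [11]. For states with fewer than $d$ photons, $d$ phases are needed and suffice [12, 15]. Fidelity witnesses certify particular targets with finitely many settings [2].

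Whether finitely many phases determine all pure states is a version of Pauli's problem. Jaming [9] obtained uniqueness in special classes, among them finite combinations of Hermite functions. Counterexamples were found for every three phases in [4], and for phases with rational cotangents in [1]. Fang and Hou [6] recently settled the general case: every finite design confuses two orthogonal pure states.

In these counterexamples the design is given first and the states are built for it. In a testing problem the order is reversed, and these results leave open that each pure target has a finite design of its own. Theorem 1 excludes this: one explicit state defeats all finite designs. Theorem 2 shows that a finite design can even confuse a pure state with highly mixed classical light. Theorem 3 is a positive counterpart. It also shows that the targets of Theorem 1 form a meagre set, so they cannot be obtained as generic states.

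The proof of Theorem 1 does not use [6]. Its general scheme, which improves a strict subsolution by rapid oscillations, is that of Nash [14]. Andreys and Jaming [1] used high-frequency modulation to prescribe several quadrature densities approximately on a bounded window, sending the unwanted mass outside it. Here that mass has to fit under the tails of a target fixed in advance. Two ingredients make this possible: a state whose tails have the same, almost scale-invariant, form at every phase (Lemma 1), and a tiling of the logarithmic frequency axis that uses one auxiliary phase (Lemma 3).

## 3. Testing procedure and results

### *3.1. Properties of the target*

Define the measure $\mu(dp)=2\omega(p)^2dp$ on $(0,\infty)$ and put

$$T(R)=\mu([R,\infty))\sim\frac2{\log\log R}.$$

Thus $T(R^A)\sim T(R)$ for each fixed $A>0$. The function $\omega$ is even, decreases on $(0,\infty)$, and has the following elementary properties:

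- $c\langle y\rangle^{-2/3}\le\omega(y)\le1$ and $|\omega^{(m)}(y)|\le C_m\langle y\rangle^{-m}\omega(y)$;
- $\omega(sy)^2/\omega(y)^2\to1/s$ as $y\to\infty$, locally uniformly in $s>0$;
- $\omega(y)\ge c\,\omega(p)\min(1,p/|y|)$ for $p\ge1$.

For $K>0$ and an integer $\nu\ge0$, we measure errors by

$$\|E\|_*=\sup_{y}\frac{|E(y)|}{\omega(y)}+\max_{m\le\nu}\ \sup_{|y|\le K}|E^{(m)}(y)| .$$

Fix $\chi\in C_c^\infty((-2,2))$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$, and put $\Psi^L=\chi(\cdot/L)\Psi$.

**Lemma 1.** *Let $\theta\in[0,\pi)$.*

1. *$\Psi_\theta$ is real analytic, $|\Psi_\theta(y)|\sim\omega(y)$ as $|y|\to\infty$, and $|\Psi_\theta'(y)|\le C\langle y\rangle^3$.*
2. *Fix $K,\nu$. For large $L$ there is a smooth function $\chi_{L,\theta}:\mathbb R\to[0,1]$, equal to $1$ on $[-L,L]$, such that $\|\Psi^L_\theta-\chi_{L,\theta}\Psi_\theta\|_*\le C/L$.*

Once a design is fixed, we abbreviate $f_{\theta_j}$ to $f_j$. Let $\psi=g+\Psi$, where $g$ is a finite combination of Fock vectors. By Lemma 1, each $\psi_j$ has finitely many real zeros, all of finite order. Choose $K$ and $\nu$ so that these zeros lie in $(-K,K)$ and have order at most $\nu$.

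**Lemma 2.** *Let $u\in\mathcal S$. Suppose that $u_j=G_j+E_j$ for $1\le j\le k$, where $\|E_j\|_*\le\delta$, and where $G_j$ is smooth and vanishes at each zero of $\psi_j$ to at least the order of that zero. Then there is $\tilde u\in\mathcal S$ such that*

$$\|(\mathbf N+1)(\tilde u-u)\|\le C\delta,\qquad|\tilde u_j-G_j|\le C\delta\,|\psi_j|\quad(1\le j\le k).$$

*The constant does not depend on $u$, the $G_j$ or $\delta$.*

### *3.2. Testing procedure*

Let $\mathbb F_\rho(y,j)=P_\rho[Y\le y,\ \Phi=\theta_j]$, and let $\mathbb F_n$ be its empirical version. We use the Kolmogorov–Smirnov test

$$\Omega_n=\mathbb 1\Big(\sup_{y,j}|\mathbb F_n(y,j)-\mathbb F_\tau(y,j)|>n^{-1/4}\Big). \tag{4}$$

**Proposition 1.** *Let $k\ge2$.*

1. *If $\mathbb F_{\rho_n}\to\mathbb F_\tau$ uniformly, then $(\rho_n)$ is relatively compact in trace norm, and every limit point $\rho$ satisfies $\rho\sim_\Theta\tau$.*
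2. *$\Theta$ certifies $\tau$ if and only if $\rho\sim_\Theta\tau$ implies $\rho=\tau$. In that case the test (4) works for every $\delta>0$.*

### *3.3. Construction of the alternatives*

Fix a design with $k\ge2$. We look for a function $\varphi$ with prescribed moduli $|\varphi_j|=a_j$, where $a_1,\dots,a_k\ge0$ have a common value $M=\int a_j^2$.

Fix $K,\nu$, a constant $C_0$, and a function $\epsilon_0$ decreasing to $0$ at infinity. We call $(a_j)$ *regular at scale $R$* if the following hold.

- **(H1)** $a_j\le C_0$, and $a_j^2$ is continuously differentiable with $|(a_j^2)'(y)|\le C_0\langle y\rangle^3$.
- **(H2)** $|a_j(y)/\omega(y)-1|\le\epsilon_0(|y|)$ for $|y|\ge R$.
- **(H3)** Let $u\in\mathcal S$ and $u_j=G_j+E_j$ for all $j$, where $\|E_j\|_*\le\delta$ and $G_j$ is smooth and vanishes near the zeros of $a_j$. Then some $\tilde u\in\mathcal S$ satisfies $\|(\mathbf N+1)(\tilde u-u)\|\le C_0\delta$ and $|\tilde u_j-G_j|\le C_0R\delta\,a_j$ for all $j$.

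Regularity at one scale implies regularity at all larger scales.

Put $\gamma=1/(2k+2)$, and call $D(f)=M-\|f\|^2$ the *deficit* of $f$. A pair $(f,R)$ with $f\in\mathcal S$ is *admissible* if

- **(A1)** $|f_j|^2\le(1-1/\log R)\,a_j^2$ on $\mathbb R$, for $1\le j\le k$;
- **(A2)** $\|(\mathbf N+1)f\|\le R$;
- **(A3)** $T(R)=(1-\gamma)D(f)$.

Condition (A3) says that most of the deficit lies in the tails, beyond the region occupied by $f$.

**Remark 1.** If (A1) and (A2) hold and $T(R)\ge(1-\gamma)D(f)$, then increasing $R$ makes the pair admissible. Indeed $D(f)>0$, the function $T$ decreases continuously to $0$, and (A1) and (A2) are preserved.

The next lemma keeps the corrections made at different phases from overlapping.

**Lemma 3.** *Let $0<\epsilon<1/(2k)$. There are a phase $\theta_0\in[0,\pi)\setminus\Theta$ and $h>0$ with the following property. Put*

$$J_i=\Big\{p>0:\ \frac{\log p}h\in\mathbb Z+\frac ik+\Big(\epsilon,\frac1k-\epsilon\Big)\Big\},\qquad 0\le i\le k .$$

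*Then, for each $j\in\{1,\dots,k\}$, the $k$ sets $|\sin(\theta_j-\theta_i)|\,J_i$, with $0\le i\le k$ and $i\ne j$, are pairwise disjoint.*

**Proposition 2.** *There is $R_0$, depending only on $\Theta,K,\nu,C_0,\epsilon_0$, with the following property. Let $(a_j)$ be regular at a scale $R\ge R_0$ and let $(f,R)$ be admissible. Put $D=D(f)$ and $m=\gamma D/5$. Then there are two admissible pairs $(f^+,R^+)$ and $(f^-,R^-)$ such that*

- (a) $D(f^\pm)\le D-m$, $\ \|f^\pm-f\|^2\le D$ *and* $\|f^+-f^-\|^2\ge m$;
- (b) $\|(\mathbf N+1)^{-1}(f^\pm-f)\|\le R^{-3}$;
- (c) $\min(R^+,R^-)\ge\max\big(R^4,\ \|(\mathbf N+1)f^+\|,\ \|(\mathbf N+1)f^-\|\big)$.

### *3.4. Main results*

**Theorem 1.** *Let $\psi=g+\kappa\Psi$ be a unit vector, where $\Psi$ is given by (3), $\kappa\ne0$, and $g$ is a finite combination of Fock vectors, possibly zero. Then for every finite design $\Theta$ there is a continuum of distinct pure states $\rho$ with $\rho\sim_\Theta\mathbf P_\psi$.*

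*Against each of them, for every $n$ and $\eta$, the power of any test equals its probability of first-type error. Hence no finite design certifies $\mathbf P_\psi$, even against pure alternatives. These targets, which have infinite mean energy, are dense among pure states.*

**Theorem 2.** *For every finite design $\Theta$ and every $\delta>0$, there are a phase-invariant mixture of coherent states $\tau$ and a pure state $\rho$, both of infinite mean energy, such that*

$$\rho\sim_\Theta\tau,\qquad\operatorname{Tr}\tau^2\le\delta,\qquad\|\rho-\tau\|_1\ge2-\delta .$$

**Theorem 3.** *Let $r\ge1$, $\eta\in(0,1]$, and let $\Theta_r=\{0,\frac1r,\frac2r,\dots,2\}$, a design with $2r+1$ phases (in radians).*

1. *$\Theta_r$ certifies every state $\tau$ of rank at most $r$ with fewer than $d$ photons, whatever $d$. If the alternatives also have fewer than $d$ photons, then for each $\lambda\in(0,1)$ some test has total error at most $\lambda$ at separation $C(d,r,\eta,\lambda)\,n^{-1/2}$.*
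2. *No design with at most $2r$ phases certifies all states of rank at most $r$ with at most $2r$ photons.*
3. *The pure states certified by $\{0,1,2\}$ form a dense $G_\delta$ subset of the pure states.*

The position density of a free particle at time $t$ is a rescaled quadrature density, with $\tan\theta=t$. Theorem 1 therefore also gives a single initial datum of the free Schrödinger equation that is not determined by its densities at any finite set of times.

The slow decay of $\omega$ is essential to our proof. We do not know whether a pure state of finite energy, or one in the classes of [13], can defeat all finite designs.

## 4. Proof

### *4.1. Proof of the Theorems*

***Proof of Theorem 1.*** We may enlarge $\Theta$ so that $k\ge2$. By homogeneity we may take $\kappa=1$ and drop the normalization. Put $a_j=|\psi_j|$. By Lemmas 1 and 2, $(a_j)$ is regular at all large scales, for suitable $C_0$ and $\epsilon_0$.

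*A first admissible pair.* Apply Lemma 2 with

$$u=\Big(1-\frac1{\log L}\Big)(g+\Psi^L),\qquad G_j=\Big(1-\frac1{\log L}\Big)\chi_{L,\theta_j}\psi_j .$$

By Lemma 1 and the Gaussian decay of $g_j$, we can take $\delta=C/L$. For large $L$, the function $f=\tilde u$ satisfies

$$|f_j|^2\le\Big(1-\frac1{\log L}+\frac CL\Big)^2a_j^2\le\Big(1-\frac1{\log L}\Big)a_j^2,\qquad\|(\mathbf N+1)f\|\le CL^6\le L^7 .$$

Also $\|f-g-\Psi^L\|=O(1/\log L)$, so $D(f)\sim T(L)\sim T(L^7)$. By Remark 1, $(f,R)$ is admissible for some $R\ge L^7$. We take $L$ large, so that in particular $R\ge R_0$.

*Iteration.* Apply Proposition 2 repeatedly, choosing a sign at each step. By (a), the deficits decrease geometrically and the functions converge in $\mathbb L_2$. The limit $\varphi$ satisfies $|\varphi_j|\le a_j$ almost everywhere, and $\|\varphi_j\|^2=M=\int a_j^2$. Hence $|\varphi_j|=a_j$ almost everywhere for all $j$.

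*Different sign sequences give different states.* Let two sequences first differ after the pair $(f,R)$, and let $\varphi^\pm$ be their limits. By (b) and (c),

$$\|(\mathbf N+1)^{-1}(\varphi^\pm-f)\|\le2R^{-3},\qquad\|(\mathbf N+1)^{-1}(\varphi^\pm-f^\pm)\|\le2(R^\pm)^{-3}.$$

Put $w=f^+-f^-$. The second bound and (c) give $|\langle w,\varphi^+-\varphi^-\rangle|\ge\|w\|^2-8R^{-2}$. Since $\|w\|^2\ge m\ge c/\log\log R$, it follows that $\|\varphi^+-\varphi^-\|\ge\sqrt m/2$.

The first bound and (A2) give $\langle f,\varphi^\pm\rangle=\|f\|^2+O(R^{-2})$, and $\|f\|^2\ge M/2$. If $\varphi^-=e^{it}\varphi^+$, this forces $|e^{it}-1|=O(R^{-2})$, hence $\|\varphi^+-\varphi^-\|=O(R^{-2})$. This is a contradiction, so we obtain a continuum of distinct pure states.

Density follows by letting $\kappa\to0$, since finite combinations of Fock vectors are dense. □

***Proof of Theorem 2.*** We may again assume $k\geq2$. Let $\tau$ be the mixture of the coherent states centred at $(p\cos t,p\sin t)$, where $t$ is uniform on $[0,2\pi]$ and $p$ has law $\mu$ conditioned on $[L,\infty)$.

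At every phase, $p_\tau(\cdot|\theta)=a^2/T(L)$. Here $a^2$ is the convolution of the centred Gaussian density of variance $1/2$ with

$$w_L(y)=\frac2\pi\int_{\max(L,|y|)}^\infty\frac{\omega(p)^2\,dp}{\sqrt{p^2-y^2}} .$$

For $|y|\ge L$ this function does not depend on $L$. Substituting $p=s|y|$ and using dominated convergence,

$$\frac{w_L(y)}{\omega(y)^2}\longrightarrow\frac2\pi\int_1^\infty\frac{ds}{s\sqrt{s^2-1}}=1\qquad(|y|\to\infty).$$

For $|y|\le L$ we have $c\,\omega(L)^2\le w_L(0)\le w_L(y)\le w_L(L)\le C$.

After convolution, the functions $a_j=a$ satisfy (H1), and satisfy (H2) at scale $L^2$, with $C_0$ and $\epsilon_0$ independent of $L$. Moreover $a\ge c\,\omega/L$, so (H3) holds at that scale with $\tilde u=u$, $K=1$ and $\nu=0$. Thus $R_0$ does not depend on $L$.

Now $D(0)=T(L)\sim T(L^2)$. By Remark 1, for large $L$ the pair $(0,R)$ is admissible for some $R\ge L^2\ge R_0$. Iterating Proposition 2 gives $\varphi$ with $|\varphi_j|=a$ for all $j$. The projector $\rho$ on $\varphi$ satisfies $\rho\sim_\Theta\tau$.

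The eigenvalues of $\tau$ form a mixture of Poisson laws with means at least $L^2/2$, so they are at most $C/L$. Hence $\operatorname{Tr}\tau^2\le C/L$ and $\|\rho-\tau\|_1\ge2-2\operatorname{Tr}(\rho\tau)\ge2-2C/L$. □

***Proof of Theorem 3-(1).*** Let $\rho\sim_{\Theta_r}\tau$. We first show that $\rho$ has fewer than $d$ photons, by the argument used for Hardy's uncertainty principle. Each eigenvector $f$ of $\rho$ with a positive eigenvalue satisfies $|f_\theta(x)|\le C(1+|x|)^{d-1}e^{-x^2/2}$ for $\theta\in\Theta_r$. Its Bargmann transform is

$$Bf(z)=\sum_m\langle e_m,f\rangle\frac{z^m}{\sqrt{m!}}=\pi^{-1/4}\int e^{-z^2/2+\sqrt2zx-x^2/2}f(x)\,dx .$$

It is entire and bounded by $\|f\|e^{|z|^2/2}$. For real $t$ and $\theta\in\Theta_r$,

$$|Bf(te^{-i\theta})|=|Bf_\theta(t)|\le C\int e^{-(x-t/\sqrt2)^2}(1+|x|)^{d-1}dx\le C(1+|t|)^{d-1}.$$

These lines cut the plane into sectors of openings $1/r$ and $\pi-2$, both less than $\pi/2$. By the Phragmén–Lindelöf principle, $Bf$ is a polynomial of degree less than $d$.

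Hence $\Delta=\rho-\tau$ is a $d\times d$ Hermitian matrix with at most $r$ negative eigenvalues, and

$$\sum_{a,b}\Delta_{ab}\,e^{-i(a-b)\theta}e_a(x)e_b(x)=0\qquad(x\in\mathbb R,\ \theta\in\Theta_r).$$

We show that every such matrix is zero. Counting negative eigenvalues, and using antidiagonals for this purpose, are devices from finite-dimensional tomography [5, 7, 10].

Suppose $\Delta\neq0$. Let $s$ be the largest value of $a+b$ with $\Delta_{ab}\ne0$, and let $S=\{a:\Delta_{a,s-a}\ne0\}$. The coefficient of $x^se^{-x^2}$ gives

$$\sum_{a\in S}c_a\,(e^{-2ia/r})^j=0\qquad(0\le j\le2r),$$

with all $c_a\ne0$. The numbers $e^{-2ia/r}$ are distinct, so Vandermonde's determinant gives $|S|\ge2r+2$.

The set $S$ is symmetric under $a\mapsto s-a$. It therefore contains a set $S'$ of $r+1$ elements smaller than $s/2$. The principal submatrix of $\Delta$ on $S'\cup(s-S')$ has the form $\begin{pmatrix}*&A\\A^*&0\end{pmatrix}$, where $A=(\Delta_{a,s-a'})_{a,a'\in S'}$ is triangular and invertible. Such a matrix has $r+1$ negative eigenvalues, a contradiction. Thus $\rho=\tau$, and Proposition 1 applies.

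For the rate, consider the linear map sending a $d\times d$ Hermitian matrix $\Delta$ to the moments $E_\Delta[Y^l\mathbb 1(\Phi=\theta)]$, for $l\le2d-2$ and $\theta\in\Theta_r$. These moments determine the noiseless moments of the same orders, and hence the functions $p_\Delta(\cdot|\theta)$. So the map vanishes only at $0$ on the closed cone of matrices with at most $r$ negative eigenvalues. By compactness, its norm is at least $c\|\Delta\|_1$ on that cone. The empirical moments have variance at most $C/n$, uniformly over states with fewer than $d$ photons. We compare them with their values under $\tau$ and conclude by Chebyshev's inequality. □

***Proof of Theorem 3-(2).*** For $k\le2r$, let

$$\Delta=i^k[\mathbf X_{\theta_1},[\dots,[\mathbf X_{\theta_k},\mathbf P_{e_0}]\dots]]. \tag{5}$$

This Hermitian matrix is supported on $e_0,\dots,e_k$. Its Wigner function is a Gaussian differentiated once along each of the $k$ directions of integration. So $\Delta\ne0$, while its marginals at $\Theta$ and its trace vanish. Its normalized positive and negative parts are distinct states with the same data. Their ranks add up to at most $2r+1$, so one of them has rank at most $r$. □

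***Proof of Theorem 3-(3).*** Let $\Theta=\{0,1,2\}$. Let $U_\delta$ be the set of pure $\tau$ such that $\rho\sim_\Theta\tau$ implies $\|\rho-\tau\|_1<\delta$. Its complement is closed by Proposition 1-(1). The set $U_\delta$ contains all pure states with finitely many photons, and these are dense. By Proposition 1-(2), the certified pure states form $\bigcap_lU_{1/l}$. □

### *4.2. Proof of the Propositions*

***Proof of Proposition 1.*** (1) At each phase the laws of $Y$ converge weakly. Dividing characteristic functions by that of the noise, we see that the laws of $X$ converge weakly too, so they are tight.

Given $\epsilon>0$, choose spectral projectors $A$ of $\mathbf X_{\theta_1}$ and $B$ of $\mathbf X_{\theta_2}$ on bounded intervals that have probability at least $1-\epsilon$ under every $\rho_n$. The Hilbert–Schmidt norm of $(1-AB)\rho_n^{1/2}$ is at most $2\sqrt\epsilon$. Hence

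$$\|\rho_n-AB\rho_nBA\|_1\le4\sqrt\epsilon .$$

By (1), $AB$ is compact, so the sequence $AB\rho_nBA$ is relatively compact in trace norm. As $\epsilon$ is arbitrary, so is $(\rho_n)$. Its limit points have the same quadrature laws as $\tau$ at $\Theta$.

(2) Necessity is clear. Conversely, suppose that $\rho\sim_\Theta\tau$ implies $\rho=\tau$. By (1), $\inf_{\rho\in H_1(\delta)}\sup|\mathbb F_\rho-\mathbb F_\tau|>0$. Also $E_\rho\sup|\mathbb F_n-\mathbb F_\rho|\le Cn^{-1/2}$ uniformly in $\rho$. Both errors of the test (4) therefore tend to $0$. □

***Proof of Proposition 2.*** All constants and $o(1)$ terms depend only on $\Theta,K,\nu,C_0,\epsilon_0$, and limits are taken as $R\to\infty$. By (A3), $m$, $D$ and $T(R)$ are all of order $1/\log\log R$. Note that $(k+1)m=D/10$.

Fix $\epsilon\in(0,1/(2k))$ so small that

$$(1-\epsilon)\Big(\frac1k-2\epsilon\Big)\Big(k+\frac14\Big)>1,\qquad(1-\epsilon)\Big(k+\frac12\Big)>k+\frac14. \tag{6}$$

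Take $\theta_0$, $h$ and the sets $J_i$ from Lemma 3. Fix $b\in C_c^\infty((-\frac12,\frac12))$ with $0\le b\le1$ and $\beta:=\int b^2\ge1-\epsilon$.

We shall add to $f$ one function of squared norm about $\beta m$ for each of the phases $\theta_0,\dots,\theta_k$. Seen at a phase $\theta_j$ of the design, the $j$-th function fills part of the deficit in $[-R,R]$. The other $k$ functions lie far away, side by side, under the tails of $a_j$.

**Step 1. Intervals in position.** For $1\le i\le k$ let $d_i=a_i^2-|f_i|^2\ge0$, so that $\int d_i=D$. By (H2) and (A3),

$$\int_{-R}^Rd_i\ \ge\ D-(1+o(1))T(R)=(5+o(1))\,m .$$

By (H1), (A1), (A2) and (2), $|d_i'|\le CR^3$ on $[-R,R]$.

Divide $[-R,R]$ into intervals $I$ of equal length $\ell\in[R^{-6}/2,R^{-6}]$, with centres $x_I$. There are at most $4R^7$ of them, and $d_i$ varies by $O(R^{-3})$ on each. Let $\mathcal I_i$ be the family of those with $d_i(x_I)\ge R^{-2}$. Then

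$$\sum_{I\in\mathcal I_i}\ell\,d_i(x_I)=\int_{-R}^Rd_i+O(R^{-1}).$$

We can therefore choose $t_i\in[\gamma/6,1/4]$ so that the numbers $\sigma_I=t_i\,\ell\,d_i(x_I)$ satisfy

$$\sum_{I\in\mathcal I_i}\sigma_I=m,\qquad cR^{-8}\le\sigma_I\le CR^{-6}.$$

Choose $\zeta_I$ of modulus one with $\operatorname{Re}(\overline{\zeta_I}f_i(x_I))=0$.

For the auxiliary phase, let $\mathcal I_0$ be a copy of $\mathcal I_1$, with the same $\sigma_I$ and with $\zeta_I=1$. We treat $\mathcal I_0,\dots,\mathcal I_k$ as disjoint index sets.

**Step 2. Intervals in frequency.** Put $\lambda=R^{40+\nu}$, and define $\lambda'$ by

$$T(\lambda')=T(R)-\Big(k+\frac14\Big)m. \tag{7}$$

Then $T(\lambda')\ge T(R)/2$, so $\log\lambda'\le(\log R)^C$. Since $T(\lambda)=T(R)+o(m)$, we have $\lambda'>\lambda$ and $\mu([\lambda,\lambda'])=(k+\frac14+o(1))\,m$.

In the variable $\log p$, the set $J_i$ is periodic with period $h$. For $p\geq\lambda$, the density of $\mu$ in this variable is $o(m)$ and varies by a factor $1+o(1)$ over a period. Hence

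$$\mu(J_i\cap[\lambda,\lambda'])=\Big(\frac1k-2\epsilon\Big)\Big(k+\frac14\Big)m+o(m).$$

By (6), this exceeds $m/(1-\epsilon)$ by a fixed multiple of $m$.

For each $i$ we can thus choose disjoint open intervals $W_I\subset J_i\cap[\lambda,\lambda']$, $I\in\mathcal I_i$, with

$$\mu(W_I)=\frac{\sigma_I}{1-\epsilon}.$$

To do so, place them consecutively, and move to the next component of $J_i\cap[\lambda,\lambda']$ when an interval does not fit. There are at most $(\log R)^C$ components, so the measure lost is $O(R^{-6}(\log R)^C)=o(m)$.

Let $p_I$ be the centre of $W_I$ and $q_I$ its length. On $[\lambda,\lambda']$ we have $(\log R)^{-C}\le p\,\omega(p)^2\le1$. Therefore

$$R^{30}\le q_I\le\frac{p_I}R,\qquad\frac{\sigma_I}{2q_I}=(1-\epsilon+o(1))\,\omega(p_I)^2. \tag{8}$$

**Step 3. The chirps.** Define

$$v_I(x)=\sqrt{\frac{\sigma_I}{2\ell}}\ b\Big(\frac{x-x_I}\ell\Big)\exp\Big(ip_I(x-x_I)+\frac{iq_I}{2\ell}(x-x_I)^2\Big),\qquad u_I=\zeta_I(v_I+\overline{v_I}).$$

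The function $u_I$ is supported in $I$. We have $|u_I|^2\le2\sigma_I/\ell\le C$ and $\|u_I\|^2=(\beta+o(1))\sigma_I$.

Let $\theta=\theta_j-\theta_i$ with $i\ne j$, and put $s=\sin\theta$. Substituting $x=x_I+\ell t$ in (1) and completing the square gives the exact formula

$$F_\theta v_I(y)=e^{i\vartheta(y)}\sqrt{\frac{\sigma_I}{2|s|q'}}\ b_\Lambda(t_y), \tag{9}$$

where $\vartheta$ is a real quadratic polynomial,

$$q'=q_I+\ell\cot\theta,\qquad\Lambda=q'\ell\ge cR^{24},\qquad t_y=\frac{y/s-p_I-x_I\cot\theta}{q'},$$

and $b_\Lambda$ has Fourier transform $e^{-i\xi^2/(2\Lambda)}\,\hat b(\xi)$.

Write $F_\theta v_I=G+E$, where $G$ is the right side of (9) with $b$ in place of $b_\Lambda$. The support of $b$ is a fixed compact subset of $(-\frac12,\frac12)$ and $q_I\ge R^{30}$, so $G$ is supported in $sW_I$. On that set, $a_j^2=(1+o(1))\,\omega(p_I)^2/|s|$ by (H2). Together with (8), this gives

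$$\operatorname{supp}G\subset sW_I,\qquad|G|^2\le(1-\epsilon+o(1))\,a_j^2,\qquad\|G\|^2=\frac{\beta\sigma_I}2. \tag{10}$$

We next bound $E$. The function $(e^{-i\xi^2/(2\Lambda)}-1)\hat b(\xi)$ and its derivative have $\mathbb L_1$ norms $O(1/\Lambda)$. So $|b_\Lambda(t)-b(t)|\le C\Lambda^{-1}(1+|t|)^{-1}$. For $|y|\ge2p_I$ we have $|t_y|\ge c|y|/p_I$. Hence, for all $y$,

$$|E(y)|\le C\Lambda^{-1}\omega(p_I)\min(1,p_I/|y|)\le CR^{-24}\omega(y).$$

On $[-K,K]$ we have $E=F_\theta v_I$. There the $x$-derivative of the full phase in (1) is affine and at least $p_I/2$ on $I$. One integration by parts bounds the $y$-derivatives of order at most $\nu$ by $CR^\nu/p_I\le CR^{-40}$. Thus

$$\|E\|_*\le CR^{-24}. \tag{11}$$

Since $F_\theta\overline{v_I}=\overline{F_{-\theta}v_I}$, the bounds (10) and (11) also hold for $\overline{v_I}$, with support in $-sW_I$.

**Step 4. The new functions.** Put

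$$U^\pm=\sum_{i=1}^kF_{-\theta_i}\sum_{I\in\mathcal I_i}u_I\ \pm\ F_{-\theta_0}\sum_{I\in\mathcal I_0}u_I .$$

For $1\le j\le k$, Step 3 gives

$$U_j^\pm=H_j+G_j^\pm+E_j^\pm,\qquad H_j=\sum_{I\in\mathcal I_j}u_I,\qquad\|E_j^\pm\|_*\le CR^{-17}.$$

Here $G_j^\pm$ is the sum, with coefficients of modulus one, of the terms $G$ coming from all $i\ne j$. These terms have pairwise disjoint supports. For a common $i$ this holds because the $W_I$ are disjoint, and for different $i$ it is Lemma 3. They are all supported in $|y|\ge c\lambda$, whereas $H_j$ is supported in $[-R,R]$.

The function $a_j$ is positive on the closed intervals of $\mathcal I_j$ and on $|y|\ge R$. So $H_j+G_j^\pm$ vanishes near its zeros. Apply (H3) and set $f^\pm=f+\widetilde{U^\pm}$. Then

$$f_j^\pm=f_j+H_j+G_j^\pm+O(R^{-16})\,a_j\qquad\text{uniformly on }\mathbb R. \tag{12}$$

**Step 5. Pointwise bounds.** On $I\in\mathcal I_j$, the function $u_I$ is a real multiple of $\zeta_I$, and $f_j$ varies by $O(R^{-5})$. Since $t_j\le1/4$ and $d_j(x_I)\ge R^{-2}$,

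$$|f_j+u_I|^2\le|f_j|^2+\tfrac12d_j(x_I)+CR^{-5}\le a_j^2-\tfrac13d_j\le\Big(1-\frac1{3\log R}\Big)a_j^2 .$$

On the support of $G_j^\pm$, (2) gives $|f_j(y)|\le CR/|y|=o(a_j(y))$. By (10), $|f_j+G_j^\pm|^2\le(1-\epsilon/2)\,a_j^2$ there. Everywhere else $H_j+G_j^\pm=0$ and (A1) applies. With (12), we obtain

$$|f_j^\pm|^2\le\Big(1-\frac1{4\log R}\Big)a_j^2\qquad\text{on }\mathbb R. \tag{13}$$

**Step 6. Proof of (a) and (b).** Let $\|(\mathbf N+1)w\|\le1$. By (2) and one integration by parts, $|\langle w_{\theta_i},u_I\rangle|\le C/\lambda$ for $I\in\mathcal I_i$. Summing, and adding the correction from (H3),

$$|\langle w,f^\pm-f\rangle|\le CR^7/\lambda+CR^{-17}.$$

This proves (b). By (A2), it also gives $|\langle f,f^\pm-f\rangle|\le R^{-2}$.

We compute norms at the phase $\theta_1$, using (10), (12) and the disjointness of the supports:

$$\|f^\pm-f\|^2=(k+1)\beta m+o(m),\qquad\|f^+-f^-\|^2=4\beta m+o(m).$$

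Therefore

$$D(f^\pm)=D-(k+1)\beta m+o(m), \tag{14}$$

and (a) follows.

**Step 7. Admissibility.** Put $R'=\lambda'^{\,3}\ge R^4$. Each $u_I$ satisfies $\|(\mathbf N+1)u_I\|\le C\lambda'^{\,2}$, so $\|(\mathbf N+1)f^\pm\|\le R'$. By (13), condition (A1) holds for $(f^\pm,R')$.

Finally, $(1-\gamma)(k+1)=k+\frac12$ and $T(R')=T(\lambda')+o(m)$. So (7), (14) and (A3) give

$$T(R')-(1-\gamma)D(f^\pm)=\Big[\Big(k+\frac12\Big)\beta-\Big(k+\frac14\Big)+o(1)\Big]m .$$

This is positive by (6). Remark 1 provides $R^\pm\ge R'$ such that $(f^\pm,R^\pm)$ is admissible, and (c) holds. □

## 5. Appendix

***Proof of Lemma 1.*** The case $\theta=0$ is immediate. Otherwise put $s=\sin\theta>0$ and $y=s\xi^3$. By (1), $\Psi_\theta(y)=c_\theta e^{\frac i2y^2\cot\theta}\,\mathcal J[\omega]$, with the oscillatory integral

$$\mathcal J[B]=\int B(x)e^{iS(x)}dx,\qquad S(x)=\frac{x^4}4+\frac{x^2\cot\theta}2-\xi^3x .$$

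The function $\omega$ extends to a bounded holomorphic function on the sectors $|\arg(\pm z)|\le\pi/8$. For real $y$ and large $t$, we have $\operatorname{Im}S(\pm te^{i\alpha})\ge ct^4\alpha$ when $0\le\alpha\le\pi/8$. The contour can therefore be moved to $e^{i\pi/8}\mathbb R$. The resulting integral is an entire function of $y$.

Now let $|B^{(m)}(x)|\le C_m\langle x\rangle^{a-m}\omega(x)$ for all $m$, with $a\in\{0,1\}$, and let $|\xi|$ be large. Split the integral by a smooth cutoff in $x/\xi$, supported in $(\frac12,2)$ and equal to $1$ on $[\frac34,\frac32]$.

On the outer part, $|S'(x)|\ge c(|x|+|\xi|)^3$. Repeated integration by parts shows that this part is $O(|\xi|^{-A})$ for every $A$.

On the inner part, put $x=\xi t$. The phase becomes $\xi^4(t^4/4+\xi^{-2}t^2\cot\theta/2-t)$. It has a single critical point, which is nondegenerate and equals $1+O(\xi^{-2})$. The stationary phase expansion [8, Section 7.7] gives

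$$\mathcal J[B]=\sqrt{\frac{2\pi}3}\,\frac{e^{i\Sigma(\xi)}}{|\xi|}\Big(B(\xi)+O\big(|\xi|^{a-2}\omega(\xi)\big)\Big). \tag{15}$$

Here $\Sigma$ is real and independent of $B$, and the remainder depends on $B$ only through finitely many of the $C_m$.

With $B=\omega$ we get

$$|\Psi_\theta(y)|^2\sim\frac{\omega(\xi)^2}{3s\xi^2}\sim\frac1{3|y|\log|\xi|\,(\log\log|\xi|)^2}\sim\omega(y)^2 .$$

Differentiating in $y$ produces $iy\cot\theta\,\Psi_\theta$ and a bounded multiple of $\mathcal J[x\omega]$, which is bounded by (15). This proves part 1.

For part 2, take $\chi_{L,\theta}(y)=\chi(\xi/L)$. The amplitudes $\chi(\cdot/L)\,\omega$ satisfy the bounds above with $a=0$, uniformly in $L$. For $|\xi|\ge L/2$, (15) shows that $\Psi_\theta^L-\chi_{L,\theta}\Psi_\theta=O(L^{-2}\omega(y))$.

For $|\xi|\le L/2$, this difference equals $-(\Psi-\Psi^L)_\theta$. The amplitude is then supported in $|x|\ge L$, where $|S'(x)|\ge|x|^3/2$. Integration by parts bounds the difference, and each of its derivatives on $[-K,K]$, by $O(L^{-A})$ for every $A$. Since $\omega(y)\ge cL^{-2}$ in this range, part 2 follows. □

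***Proof of Lemma 2.*** For $v\in\mathcal S$, let $Zv$ be the finite vector of the values $v_j^{(m)}(z)$, where $1\le j\le k$, $z$ is a zero of $\psi_j$, and $m$ is less than its order. Fix a linear right inverse $Z^\dagger:Z(\mathcal S)\to\mathcal S$, and put $\tilde u=u-Z^\dagger Zu$.

The entries of $Zu$ are derivatives of the $E_j$, so $|Zu|\le C\delta$. Since $Z^\dagger$ has finite-dimensional range, $\|(\mathbf N+1)(\tilde u-u)\|\le C\delta$ and $\|\tilde u_j-G_j\|_*\le C\delta$.

The function $\tilde u_j-G_j$ vanishes at each zero of $\psi_j$ to at least the order of that zero. Taylor's formula bounds it by $C\delta|\psi_j|$ in a fixed neighbourhood of the zeros. Outside this neighbourhood $|\psi_j|\ge c\,\omega$, and the same bound holds. □

***Proof of Lemma 3.*** Put $x_{ij}=\log|\sin(\theta_j-\theta_i)|$. Let $\Gamma$ be the countable additive group generated by the $x_{ij}$ with $1\le i\ne j\le k$.

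For a nonzero integer vector $(n_j)$, consider $\alpha\mapsto\sum_jn_j\log|\sin(\theta_j-\alpha)|$. Its derivative $\sum_jn_j\cot(\alpha-\theta_j)$ is a nonzero meromorphic function. So it takes values in $\Gamma$ for only countably many $\alpha$. Choose $\theta_0\notin\Theta$ outside all these countable sets. Then no integer relation among the $x_{ij}$, with $0\le i\le k$, $1\le j\le k$ and $i\ne j$, involves any $x_{0j}$.

We use Kronecker's theorem in the following form. Let $(x_l)$ and $(y_l)$ be finite families of reals such that $\sum n_ly_l\in\mathbb Z$ for every integer relation $\sum n_lx_l=0$. Then for every $\epsilon>0$ some $t>0$ satisfies $\operatorname{dist}(tx_l-y_l,\mathbb Z)<\epsilon$ for all $l$.

Apply it with target $0$ for $x_{ij}$ when $i\ge1$, and with target $j/k$ for $x_{0j}$. Put $h=1/t$, and fix $j$. In the coordinate $(\log p)/h$ modulo $1$, the set $e^{x_{ij}}J_i$ lies in the arc $(\frac ik,\frac{i+1}k)$ for $i\ge1$, $i\ne j$. The set $e^{x_{0j}}J_0$ lies in the one remaining arc, $(\frac jk,\frac{j+1}k)$. These $k$ arcs are disjoint. □
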